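\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathsf{NP}}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\rt}{root}

\title{No Checkable Substitute for the Compatibility Condition\\ in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compatibility and $\ell_1$ sensitivity are the weakest of the standard conditions under which the Lasso and the Dantzig selector attain fast rates. Dobriban and Fan proved that checking them exactly is NP-hard, and asked whether another condition could offer a better balance between statistical strength and verifiability.

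We show that, unless P $=$ NP, no efficiently checkable condition can replace them, even with an arbitrary polynomial loss in sparsity. Fix any cone opening, any compatibility constant below one, and any $\epsilon>0$. It is NP-hard to distinguish a normalized design with $n$ rows that is compatible at every sparsity up to $n^{1-\epsilon}$ from one that has $n^{\epsilon}$ linearly dependent columns. Hence the largest order of compatibility, of $\ell_1$ sensitivity, and of the nullspace property is NP-hard to approximate within $n^{1-\epsilon}$, and this exponent is optimal. The reduction is deterministic.

The phenomenon is confined to the weakest conditions. For $q>1$, we show that $\ell_q$ sensitivity of order $k$ always allows sparse recovery to be certified at order $k^{1-1/q}$, up to a logarithmic factor.
\end{abstract}

\section{Introduction}

\subsection{Prologue}

Consider two data matrices, each with $n$ rows. On the first, the Lasso estimates every regression vector with up to $n^{0.99}$ nonzero coefficients at the rate it would attain on an orthogonal design. On the second, two different vectors with only $n^{0.01}$ nonzero coefficients generate the same data, so that no method can estimate them. A diagnostic for sparse regression should at least be able to tell these two matrices apart.

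We prove that this task is $\NP$-hard. The difficulty of checking regularity therefore does not come from asking for exact constants, or from the way a particular condition is written. It affects every condition that guarantees identifiability and covers the designs to which the theory of the Lasso applies.

\subsection{Formal introduction}

Guarantees for the Lasso \cite{Tib} and the Dantzig selector \cite{CT} assume that the design satisfies a condition such as restricted isometry, restricted eigenvalue \cite{BRT}, compatibility \cite{vdGB}, or $\ell_q$ sensitivity \cite{GT}. Deciding restricted isometry or the nullspace property is $\NP$-hard \cite{BDMS,TP}, and Dobriban and Fan \cite{DF} proved the same for the other three conditions. In their reduction both the cone opening and the lower bound are exponentially small, while the statistical theory needs an opening of at least one and a constant lower bound. This leaves room for a tractable condition that is nearly as general. Their paper closes by asking for conditions with such a trade-off.

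Much of the later work concerns restricted isometry. Weed \cite{Weed} proved $\NP$-hardness with a small constant gap, and Natarajan and Wu \cite{NW} obtained arbitrary constant gaps under the small-set expansion hypothesis. For random designs, planted subgraph assumptions and low-degree calculations indicate that certification is hard beyond sparsity about $\sqrt n$ \cite{WBP,DKWB}. This is also the range of the linear programming certificate of Juditsky and Nemirovski \cite{JN}.

Two recent results are closer to ours. Bhattiprolu \cite{Bha} showed that the $\ell_2/\ell_1$ distortion of a subspace of $\mathbb R^p$ is hard to approximate within $2^{\log^{1-\epsilon}p}$, unless $\NP$ has randomized quasipolynomial algorithms. Hair and Sahai \cite{HS} showed that the size of the smallest linearly dependent set of columns is $\NP$-hard to approximate within $p^{1-\epsilon}$. The absence of exact dependencies does not, however, give any guarantee for an $\ell_1$ method. For that, one must also exclude approximate dependencies, including those with a dense tail whose $\ell_1$ norm exceeds that of the sparse part.

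Our main result, Theorem \ref{main}, gives a gap of $n^{\epsilon}$ versus $n^{1-\epsilon}$ with these vectors excluded. It allows any fixed cone opening and a compatibility constant arbitrarily close to that of an orthogonal design. It rules out every checkable condition between compatibility and identifiability (Corollary \ref{sandwich}), and determines the approximability of the order of these conditions (Corollary \ref{order}). The main step is a hardness result for sparse dependencies that is stable in $\ell_1$, with an absolute constant (Theorem \ref{stable}). Finally, Proposition \ref{positive} shows that so large a gap is impossible for restricted eigenvalues, and for $\ell_q$ sensitivity with $q>1$.

Section \ref{setup} has the definitions, Section \ref{results} the results, and Section \ref{discussion} their limitations. The proofs are in Section \ref{proofs}.

\section{Setup}\label{setup}

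\subsection{Regression problems and estimators}

We observe an $n\times p$ matrix $X$ and a response $Y=X\beta+\varepsilon$, with independent $N(0,\sigma^2)$ errors. A matrix with $n$ rows is \emph{normalized} if each column has Euclidean norm at most $\sqrt n$. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries. We write $|v|_q$ for the $\ell_q$ norm, and $v_S$ for the vector that equals $v$ on $S$ and zero elsewhere.

The $s$-sparse vectors are \emph{identifiable} if $\beta\mapsto X\beta$ is injective on them. The least number of linearly dependent columns is denoted by $\spark(X)$. Identifiability fails when $\spark(X)\le s$.

The Lasso minimizes $|Y-X\beta|_2^2/(2n)+\lambda|\beta|_1$. The Dantzig selector minimizes $|\beta|_1$ subject to $|X^T(Y-X\beta)/n|_\infty\le\lambda$. In both cases $\lambda$ is a suitable multiple of $\sigma\sqrt{\log(p)/n}$.

\subsection{Regularity properties}

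Let $C(s,\alpha)$ be the set of $v\in\mathbb R^p$ such that $|v_{S^c}|_1\le\alpha|v_S|_1$ for some $S$ with $|S|=s$. The matrix $X$ obeys the \textbf{compatibility} condition with parameters $(s,\alpha,\gamma)$ if, for all such $v$ and $S$,
\[
\sqrt{s/n}\,|Xv|_2\ge\gamma|v_S|_1 .
\]
We call $s$ the \emph{order}. The stronger \textbf{restricted eigenvalue} condition asks for $|Xv|_2/\sqrt n\ge\gamma|v_S|_2$. For normalized $X$, taking random signs on $S$ shows that $\gamma\le1$ in either condition. If $X$ is normalized and compatible with $\alpha=3$, and $\beta$ is $s$-sparse, both estimators satisfy \cite{BRT,vdGB}
\begin{equation}\label{rates}
\frac{|X(\hat\beta-\beta)|_2^2}{n}=O_P\Big(\frac{\sigma^2s\log p}{\gamma^2n}\Big),\qquad
|\hat\beta-\beta|_1=O_P\Big(\frac{\sigma s}{\gamma^2}\sqrt{\frac{\log p}{n}}\Big).
\end{equation}

Given an $n\times L$ matrix of instruments $Z$, the pair $(X,Z)$ has the \textbf{$\ell_q$ sensitivity} property with parameters $(s,\alpha,\gamma)$ if
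\[
s^{1/q}|Z^TXv/n|_\infty\ge\gamma|v|_q\qquad\text{for all }v\in C(s,\alpha).
\]
When $Z$ is not mentioned, $Z=X$. Since $|Xv|_2^2\le|v|_1|X^TXv|_\infty$, compatibility with parameters $(s,\alpha,\gamma)$ implies $\ell_1$ sensitivity with parameters $(s,\alpha,\gamma^2/(1+\alpha)^2)$. Similarly, the restricted eigenvalue condition implies $\ell_2$ sensitivity of the same order.

Finally, $X$ has the \textbf{nullspace property} of order $s$ if its kernel meets $C(s,1)$ only at zero. This is equivalent to exact recovery of all $s$-sparse vectors by $\ell_1$ minimization from noiseless data.

\subsection{Notions from computational complexity}

It is \emph{$\NP$-hard to distinguish} case (a) from case (b) if every problem in $\NP$ has a deterministic polynomial-time reduction that sends its yes instances to case (a) and its no instances to case (b). The class $\mathsf{coNP}$ consists of the complements of problems in $\NP$.

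A \emph{formula} is a list of Boolean clauses, each a disjunction of literals on three distinct variables. We use the PCP theorem in the following form \cite{ALMSS,Has}. There is a constant $\eta_0>0$ such that it is $\NP$-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta_0$ of the clauses. We call the latter \emph{far from satisfiable}.

\section{Results}\label{results}

\subsection{Computational complexity}

\begin{theorem}\label{main}
Fix $\alpha>0$, $0<\gamma<1$ and $0<\epsilon<1/2$. Given a normalized rational $n\times p$ matrix $X$ with $n<p$, it is $\NP$-hard to distinguish the following cases:
\begin{enumerate}
\item[(a)] $\spark(X)\le n^{\epsilon}$.
\item[(b)] $X$ obeys the compatibility condition with parameters $(s,\alpha,\gamma)$ for every $s\le n^{1-\epsilon}$.
\end{enumerate}
In the hard instances, $p$ is bounded by a power of $n$ that depends only on $\alpha,\gamma,\epsilon$.
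\end{theorem}

With $\alpha=3$, case (b) gives the rates \eqref{rates} for all $s\le n^{1-\epsilon}$. In case (a), no estimator has bounded risk over the $n^\epsilon$-sparse vectors. The distance between the two cases lets us treat all possible substitutes for compatibility at once.

\begin{corollary}\label{sandwich}
Fix $\alpha>0$, $0<\gamma<1$ and $c\ge1$. Let $\mathcal P(X,s)$ be any property of a normalized matrix and a sparsity level such that:
\begin{enumerate}
\item $\mathcal P(X,s)$ holds whenever $X$ is compatible with parameters $(k,\alpha,\gamma)$ for all $k\le s^c$;
\item $\mathcal P(X,s)$ implies that the $s$-sparse vectors are identifiable.
\end{enumerate}
Then $\mathcal P$ cannot be decided in polynomial time unless $\mathsf P=\NP$. It does not have polynomial-size, efficiently verifiable certificates unless $\NP=\mathsf{coNP}$.
\end{corollary}

\begin{corollary}\label{order}
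For every fixed $\epsilon>0$, it is $\NP$-hard to approximate within a factor $n^{1-\epsilon}$ the largest order at which a normalized matrix has any one of the following:
\begin{enumerate}
\item compatibility, with fixed $\alpha>0$ and $0<\gamma<1$;
\item $\ell_1$ sensitivity, with fixed $\alpha>0$ and $0<\gamma<(1+\alpha)^{-2}$;
\item the nullspace property.
\end{enumerate}
\end{corollary}

None of these orders exceeds $n$, so the exponent cannot be improved.

\subsection{Sparse dependencies that are stable in $\ell_1$}

Theorem \ref{main} is derived from the next result. It is essential that $\eta$ and $c_0$ do not depend on $C$.

\begin{theorem}\label{stable}
There are absolute constants $\eta\in(0,1]$ and $c_0\in\mathbb N$ with the following property. Fix $C\in\mathbb N$, and let $N$ be sufficiently large. From a formula with at most $N$ variables and at most $N$ clauses, one can construct in time polynomial in $N$ a rational matrix $A$ such that:
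\begin{enumerate}
\item $A$ has at least $N^C$ columns, each with $\ell_1$ norm at most $2$ and at most $N^{c_0}$ nonzero entries;
\item if the formula is satisfiable, then $\spark(A)\le N^{c_0}$;
\item if it is far from satisfiable, then $|Av|_1\ge\eta|v|_1$ for every $N^C$-sparse $v$.
\end{enumerate}
\end{theorem}

The columns of $A$ are grouped into tables of labels, and its rows compare the marginals of two tables. Signed tables of this kind go back to Dinur, Kindler, Raz and Safra \cite{DKRS}. From Hair and Sahai \cite{HS} we take the evaluation points $(T-a)^r$, their analysis through the expanders of Kalev and Ta-Shma \cite{KT}, and the plan of first using long labels and then shortening them. Our task is to carry out both stages for real weights and approximate equations, while losing only a constant factor in $\ell_1$.

In the first stage, a label contains an algebraic hash of an assignment, together with paths that open three variables, as in a Merkle tree \cite{Mer}. The tree has unbounded depth, so testing its levels separately would lose more than a constant. We instead move all levels at once, and use a differentiation argument to show that the hash determines the openings. In the second stage, a long label is replaced by its hash, one block of its encoding, and a short linear sketch. The sketch is tested as in the Ligero protocol \cite{Lig}. The test also verifies the hash itself. This prevents two representations of one long label from cancelling each other.

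\subsection{$\ell_q$ sensitivity for $q>1$}

Let $\theta(X)=\max\{|v|_\infty:Xv=0,\ |v|_1\le1\}$. This quantity is computed by $p$ linear programs, and $\theta(X)<1/(2s)$ certifies the nullspace property of order $s$. Juditsky and Nemirovski \cite{JN} showed that this certificate reaches order about $\sqrt k$ under restricted isometry of order $k$. A similar guarantee holds throughout the sensitivity scale.

\begin{proposition}\label{positive}
Let $X$ and $Z$ be normalized. If $(X,Z)$ has the $\ell_q$ sensitivity property with parameters $(k,\alpha,\gamma)$, where $k\le p$ and $\alpha\ge1$, then
\[
\theta(X)\le\frac{5\sqrt{2\log(4L)}}{\gamma\,k^{1-1/q}} .
\]
\end{proposition}

Thus, for fixed $q>1$ and $L$ polynomial in $n$, sensitivity of order $n^{1-\epsilon}$ is easy to distinguish from $\spark(X)\le n^\epsilon$ when $\epsilon$ is small. The same holds for restricted eigenvalues, through $q=2$. Unless $\mathsf P=\NP$, compatibility and $\ell_1$ sensitivity are exactly the conditions of \cite{DF} for which the gap in Theorem \ref{main} is hard for every $\epsilon$.

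\section{Discussion}\label{discussion}

Weakening a regularity condition enlarges the class of designs covered by the theory, but it also reduces what can be confirmed about them. For $q>1$ a power of the sparsity can always be certified. At $q=1$ no power can. A checkable theory must therefore leave out some designs on which the Lasso performs well at nearly linear sparsity.

The result is a worst-case statement. It does not decide what can be certified for Gaussian or other random designs, and it does not exclude useful checkable conditions for special classes of matrices. The exponent relating $p$ to $n$ is very large, and we do not treat $p=O(n)$. Our reduction also does not show that the exponent $1-1/q$ in Proposition \ref{positive} is the best achievable in polynomial time when $q>1$.

\section{Proofs}\label{proofs}

Throughout, $N$ is an upper bound on the numbers of variables and clauses. We may increase it, so we assume it is large in terms of all fixed constants. Put
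\[
K=N^C,\qquad b=\lceil\log_2N\rceil,\qquad \delta=3/b .
\]
Let $\F$ be the field of prime order $P$, where $2^{\sqrt b}\le P\le2^{\sqrt b+2}$. Then $P=N^{o(1)}$, $P$ exceeds every fixed power of $b$, and $P^{O(\sqrt b)}=N^{O(1)}$.

For a real function $v$ on a finite set and a map $\pi$ on that set, the \emph{image} of $v$ is the function $(\pi v)(y)=\sum_{\pi(g)=y}v(g)$. Taking images does not increase the $\ell_1$ norm. We write $|v|$ for the pointwise absolute value. The \emph{collision mass} of $\mu\ge0$ is
\[
\col(\mu,\pi)=|\mu|_1-\sum_y\max_{\pi(g)=y}\mu(g).
\]
It is the mass lost by keeping only one heaviest point in each fiber. The triangle inequality in each fiber gives
\begin{equation}\label{signs}
\big|\,\pi|v|-|\pi v|\,\big|_1=|v|_1-|\pi v|_1\le2\col(|v|,\pi).
\end{equation}
A family of maps $(\pi_a)_{a\in U}$ has \emph{loss} at most $\delta'$ if $\E_a|\pi_a(S)|\ge(1-\delta')|S|$ for every set $S$ with $|S|\le2K$, where $a$ is uniform on $U$. Integrating over the level sets of $\mu$ then gives
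\begin{equation}\label{loss}
\E_a\col(\mu,\pi_a)\le\delta'|\mu|_1\qquad\text{for every $2K$-sparse }\mu\ge0 .
\end{equation}

\subsection{Proof of Theorem \ref{main}}

We begin with a hashing lemma, which is also used for Theorem \ref{stable}. Part (i) is a form of the theorem of Kalev and Ta-Shma \cite{KT}, and part (ii) is a form of an estimate of Hair and Sahai \cite{HS}. We include a proof of the versions we need.

\begin{lemma}\label{hash}
Let $U\subset\F$, and let $e,D,r$ be positive integers with $e,D<P$ and $\binom{D+r}{r}>2K|U|$.
\begin{enumerate}
\item[(i)] On polynomials in $\F[T]$ of degree at most $e$, the maps $h_a(f)=f\bmod(T-a)^r$, $a\in U$, have loss at most $De/|U|$.
\item[(ii)] Consider $w$-tuples of polynomials in $\F[T,t]$ of degree at most $e$ in $T$ and less than $d$ in $t$. On these, the substitutions $t=(T-a)^r$, $a\in U$, have loss at most $wdDe/|U|$.
\end{enumerate}
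\end{lemma}

\begin{proof}
Let $S$ be a nonempty set of at most $2K$ polynomials of degree at most $e$. Say that $f\in S$ \emph{collides} at $a$ if $h_a(f)=h_a(g)$ for some other $g\in S$. We claim that some $f\in S$ collides at no more than $De$ points of $U$.

Suppose not. Let $\mathcal J\subset\F^r$ consist of the vectors $(f(a),f'(a),\dots,f^{(r-1)}(a))$ for which $f$ collides at $a$. Since $0<|\mathcal J|\le2K|U|$, a nonconstant polynomial $\Phi(y_0,\dots,y_{r-1})$ of degree at most $D$ vanishes on $\mathcal J$. Choose one of least degree. For each $f\in S$, the polynomial $\Phi(f,\dots,f^{(r-1)})$ has degree at most $De$ and more than $De$ roots, so it is zero.

Let $y_j$ be the last variable that occurs in $\Phi$. As $D<P$, the derivative $\partial\Phi/\partial y_j$ is nonzero. By minimality it is nonzero at a point of $\mathcal J$, arising from a collision of some $f$ with some $g$ at $a$. The difference $g-f$ vanishes at $a$ to an exact order $\nu$ with $j<r\le\nu<P$. Expand
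\[
\Phi(g,\dots,g^{(j)})-\Phi(f,\dots,f^{(j)})
\]
in powers of the derivatives of $g-f$. The term linear in $(g-f)^{(j)}$ has exact order $\nu-j\ge1$ at $a$, and all other terms have higher order. The difference is therefore nonzero. This contradiction proves the claim.

Removing the polynomial given by the claim lowers $\sum_a|h_a(S)|$ by at least $|U|-De$. Induction on $|S|$ proves (i).

For (ii), list the $wd$ coefficients of a tuple, which lie in $\F[T]$, component by component and in increasing powers of $t$. Given a set of tuples, apply the claim to the set of their first coefficients, and keep the tuples with the selected coefficient. Repeat with the second coefficient, and so on. One tuple $g$ remains, and at most $wdDe$ points $a$ give a collision for a selected coefficient.

Let $g'$ be another tuple in the set, and suppose it first differs from $g$ at the coefficient of $t^i$ in some component. It was still present when that coefficient was selected. At every other point $a$, this component of $g-g'$ is thus nonzero modulo $(T-a)^{r(i+1)}$ after the substitution. Induction finishes the proof as before.
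\end{proof}

We write $t_a=(T-a)^r$, and use two choices of parameters.
\begin{itemize}
\item \emph{Long parameters:} $|U|=b^{12}$ and $D=r=b^2$. Here $\binom{D+r}{r}\ge2^{b^2}>2K|U|$. The loss is at most $\delta$ when $wde\le3b^9$.
\item \emph{Short parameters:} $U=\F$, $D=\lfloor P/b^{12}\rfloor$, and $r$ is the least integer with $(D/r)^r>2KP$. Then $r=O(\sqrt b)$ and $P^r=K^{1+o(1)}$. The loss is at most $\delta$ when $wde\le3b^{11}$.
\end{itemize}
In part (i), read $w=d=1$.

The next lemma is the standard passage from expanders to sparse recovery; see \cite{BGIKS,dC}. Let $\|v\|_{(j)}=\max_{|S|\le j}|v_S|_1$.

\begin{lemma}\label{compress}
For any dimension that is polynomial in $N$, one can construct in polynomial time a rational matrix $H$ with $K^{1+o(1)}$ rows and columns of unit Euclidean norm, such that
\[
\|y\|_{(j)}\le\sqrt j\,|Hy|_2+4\delta|y|_1,\qquad |H\mathbf 1_S|_2^2\le|S|+\delta|S|^2
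\]
for all vectors $y$, integers $1\le j\le K$, and sets $S$ with $|S|\le K$.
\end{lemma}

\begin{proof}
Index the coordinates by distinct polynomials of degree at most $b$, and take $h_a$ with the short parameters. Stack $P$ copies of each linear map $y\mapsto h_ay/P$. Then $|Hy|_2^2=\E_a|h_ay|_2^2$. Each fiber of $h_a$ contains at most $1+|S|-|h_a(S)|$ points of $S$, which gives the second inequality.

For the first, split the coordinates into blocks $S_0,S_1,\dots$ of size $j$, the last possibly smaller, in decreasing order of $|y_i|$. By \eqref{signs} and \eqref{loss}, $\E_a|h_ay_{S_0}|_1\ge(1-2\delta)|y_{S_0}|_1$. For $k\ge1$, the number of points of $S_k$ mapped into $h_a(S_0)$ is at most $|S_0\cup S_k|-|h_a(S_0\cup S_k)|$, whose mean is at most $2\delta j$. Each such point has $|y_i|\le|y_{S_{k-1}}|_1/j$. Hence the mean $\ell_1$ norm of $h_ay$ on $h_a(S_0)$ is at least $|y_{S_0}|_1-4\delta|y|_1$. By Cauchy--Schwarz it is at most $\sqrt j\,|Hy|_2$.
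\end{proof}

We now control dense tails by a tensor power. Let $A$ be the matrix of Theorem \ref{stable}, with $p_0$ columns, and let $s_0=N^{c_0}$. Fix integers $I,J\ge2$ and put $d=IJ$. For arrays indexed by $\{1,\dots,p_0\}^d$, let $A_i$ apply $A$ along every line in direction $i$. Let $B$ be the vertical stack of $A_1/d,\dots,A_d/d$. Its columns have $\ell_1$ norm at most $2$. Set
\[
\Gamma=\lceil2^dK^{1/I}\rceil,\qquad R=d\,s_0\,\Gamma^J .
\]

\begin{lemma}\label{tensor}
If the formula is far from satisfiable, then for all $v$ and all integers $1\le j\le K/R$,
\[
\eta\|v\|_{(j)}\le\|Bv\|_{(Rj)}+\frac4J|v|_1 .
\]
\end{lemma}

\begin{proof}
Let $|S|\le K$, and let $L_i$ be the union of the lines in direction $i$ that meet $S$. Theorem \ref{stable}, applied on each line, gives $\eta|v_S|_1\le|A_iv_S|_1$. The vector $A_iv_S$ is supported on at most $s_0|S|$ rows, and these rows involve only coordinates in $L_i$. Averaging over $i$ yields
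\[
\eta|v_S|_1\le\|Bv\|_{(ds_0|S|)}+\frac2d\sum_{i=1}^d|v_{L_i\setminus S}|_1 .
\]

Let $S^+\supset S$ be the set of points that lie in more than $I$ of the sets $L_i$. We use Shearer's form of the Loomis--Whitney inequality \cite{CGFS}: if every coordinate is retained by at least $I$ members of a family of coordinate projections, then $|F|^I$ is at most the product of the sizes of the projections of a finite set $F$. Deleting coordinate $i$ maps $L_i$ to a set of size at most $|S|$. An intersection of $I+1$ of the $L_i$ therefore has at most $|S|^{1+1/I}$ points. Thus $|S^+|\le\Gamma|S|$, and
\[
\eta|v_S|_1\le\|Bv\|_{(ds_0|S|)}+\frac2J|v|_1+2|v_{S^+\setminus S}|_1 .
\]
For $k=0,\dots,J-1$, take $S$ to be the $j\Gamma^k$ largest coordinates of $v$ in absolute value. This gives
\[
\eta\|v\|_{(j)}\le\|Bv\|_{(Rj)}+\frac2J|v|_1+2\big(\|v\|_{(j\Gamma^{k+1})}-\|v\|_{(j\Gamma^k)}\big).
\]
Average over $k$. The last terms telescope, and contribute at most $2|v|_1/J$.
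\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
Choose a rational $\gamma'\in(\gamma,1)$, and then $J\ge2$ such that
\begin{equation}\label{chooseJ}
\gamma'\Big(1-\frac{4(1+\alpha)}{\eta J}\Big)>\gamma .
\end{equation}
Let $I=\lceil4J/\epsilon\rceil$, $d=IJ$ and $C=\lceil4c_0(d+1)/\epsilon\rceil$. Construct $A$ and $B$ with these constants, and put $Q=b^4R$. Then
\begin{equation}\label{smallspark}
s_0^dQ=O(b^4K^{\epsilon/2})\le K^\epsilon .
\end{equation}

To remove the factors $R$ and $\eta$ in Lemma \ref{tensor}, we replace each coordinate by a block of $Q$ copies. For a vector $v$ on the new coordinates, let $\tilde v$ be its vector of block sums. Let $\bar v$ be obtained from $v$ by replacing each entry with the mean of its block. Define
\[
X_0v=\big(H(v-\bar v),\ b^{-1}H'B\tilde v\big),
\]
where $H$ and $H'$ are given by Lemma \ref{compress} in the appropriate dimensions. Each column of $X_0$ has Euclidean norm at most $1+\sqrt{1/Q+\delta}+2/b=1+o(1)$.

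Add zero rows so that the number of rows is a perfect square $n$ with $K\le n\le K^{1+o(1)}$. Set $X=\gamma'\sqrt n\,X_0$. This matrix is rational and normalized, and is constructed in polynomial time. Its number of columns satisfies $n<K^d\le p\le n^{O(1)}$.

Suppose the formula is satisfiable. Take the $d$th tensor power of a nonzero $s_0$-sparse vector in the kernel of $A$, and repeat each entry $Q$ times. The result is in the kernel of $X$, so \eqref{smallspark} gives case (a).

Suppose the formula is far from satisfiable. Let $s\le K$ and $j=\lceil s/Q\rceil$, so that $Rj\le K$. By Lemma \ref{compress},
\[
\|v-\bar v\|_{(s)}\le\sqrt s\,|X_0v|_2+8\delta|v|_1 .
\]
By Lemmas \ref{tensor} and \ref{compress}, together with $|B\tilde v|_1\le2|v|_1$,
\[
\eta\|\tilde v\|_{(j)}\le b\sqrt{Rj}\,|X_0v|_2+(8\delta+4/J)|v|_1 .
\]
We also have $\|\bar v\|_{(s)}\le\min(1,s/Q)\|\tilde v\|_{(j)}$ and
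\[
\min(1,s/Q)\,b\sqrt{Rj}\le b\sqrt{2Rs/Q}=\sqrt{2s}/b .
\]
Adding the bounds for $v-\bar v$ and $\bar v$ gives, uniformly in $v$ and $s$,
\[
\|v\|_{(s)}\le(1+o(1))\sqrt s\,|X_0v|_2+\Big(\frac4{\eta J}+o(1)\Big)|v|_1 .
\]
If $|S|=s$ and $|v_{S^c}|_1\le\alpha|v_S|_1$, then $|v|_1\le(1+\alpha)|v_S|_1$. By \eqref{chooseJ}, it follows that $\sqrt{s/n}\,|Xv|_2\ge\gamma|v_S|_1$. Since $K\ge n^{1-\epsilon}$, we are in case (b). \qed

\subsection{Proof of Corollaries \ref{sandwich} and \ref{order}}

For Corollary \ref{sandwich}, apply Theorem \ref{main} with $\epsilon<1/(c+1)$, and put $s=\lceil n^\epsilon\rceil$. Then $s^c\le n^{1-\epsilon}$ for large $n$. The property $\mathcal P(X,s)$ fails in case (a) and holds in case (b). It is therefore $\mathsf{coNP}$-hard, which gives both statements.

For Corollary \ref{order}, apply the theorem with $\epsilon/3$ in place of $\epsilon$, assuming as we may that $\epsilon<1$. In case (a), all three properties fail at every order of at least $n^{\epsilon/3}$. In case (b), compatibility holds at order $\lfloor n^{1-\epsilon/3}\rfloor$. For $\ell_1$ sensitivity use the compatibility constant $(1+\alpha)\sqrt\gamma<1$, and for the nullspace property use $\alpha=1$. \qed

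\subsection{Proof of Theorem \ref{stable}}

\subsubsection{Systems of tables}

A \emph{system} has a finite set of \emph{tables}. A table $\tau$ is specified by an $\F$-vector space $W_\tau$, a linear map $\phi_\tau:W_\tau\to\F^3$, and a set $\mathcal A_\tau\subset\F^3$. Its \emph{labels} are the elements of $\Lambda_\tau=\phi_\tau^{-1}(\mathcal A_\tau)$. A \emph{view} is a pair $(\tau,\pi)$, where $\pi$ is a linear map on $W_\tau$. A \emph{comparison} is a pair of views with the same target space.

The system also specifies a rational probability distribution on comparisons, symmetric under exchange of the two views. Every table must occur with positive probability. The \emph{size} of the system is the number of comparisons of positive probability. Its \emph{length} is the largest dimension of a space $W_\tau$ or of a target. Spaces and linear maps are stored as matrices, so the labels need not be listed.

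For a family $v$ of functions $v_\tau:\Lambda_\tau\to\mathbb R$, define its mass and its defect by averaging over a random comparison $((\tau,\pi),(\tau',\pi'))$:
\[
\mass(v)=\E|v_\tau|_1,\qquad \df(v)=\E|\pi v_\tau-\pi'v_{\tau'}|_1 .
\]
The system is \emph{satisfiable} if one label can be chosen in each table so that every comparison gives equal images. It is \emph{$\eta$-rigid} if $\df(v)\ge\eta\mass(v)$ whenever $v$ has at most $K$ nonzero entries in total.

When proving rigidity for a given $v$, we call a quantity \emph{small} if it is at most an absolute constant times $\df(v)+\delta\mass(v)$. Since $\delta\to0$, it suffices to show that $\mass(v)$ is small.

We will often use the following observation. Let $f,f'$ be independent, identically distributed random functions. If $\Pr(f(y)=0)\ge c>0$ for every $y$ in a set $S$, then
\begin{equation}\label{vanish}
\E|f_S|_1\le c^{-1}\E|f-f'|_1 .
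\end{equation}
Indeed, $|f(y)-f'(y)|=|f(y)|$ on the event $f'(y)=0$, which is independent of $f$.

\subsubsection{A system with long labels}

\begin{lemma}\label{long}
From a formula one can construct in polynomial time a system of size at most $N^{27}$ and length at most $b^{10}$. It is satisfiable if the formula is. It is $\eta_1$-rigid, for an absolute constant $\eta_1>0$, if the formula is far from satisfiable.
\end{lemma}

We use the long parameters. Let $m\le b$ be the least integer with $b^m\ge N$. Index the variables by distinct elements $i=(i_1,\dots,i_m)$ of $\{0,\dots,b-1\}^m$. A \emph{seed} is a point $x\in U^{2m}$. A \emph{direction} is an integer $z\in\{1,\dots,2m\}$, also regarded as an element of $\F$. We write $x_{-z}$ for the seed without its coordinate $z$, and put
\[
\xi_j(x)=\sum_{z=1}^{2m}z^j\,t_{x_z}\in\F[T],\qquad j=1,\dots,m .
\]

Let $\xi_1,\dots,\xi_m$ lie in $\F[T]$ or in $\F[T,t]$. An \emph{opening} of variable $i$ at $\xi$ is a family of polynomials $G_j(y)$, $1\le j\le m$, and $G_{jk}(y)$, $1\le k<j\le m$, over the same ring and of degree less than $b$ in $y$, such that
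\begin{equation}\label{path}
G_j(\xi_j)=\text{the coefficient of }y^{i_{j+1}}\text{ in }G_{j+1}\qquad(j<m).
\end{equation}
Its \emph{root} is $G_m(\xi_m)$, and its \emph{value} is the coefficient of $y^{i_1}$ in $G_1$.

A \emph{point opening} at $x$ is an opening at $\xi(x)$ over $\F[T]$. A \emph{line opening} at $(z,x_{-z})$ is an opening over $\F[T,t]$ at the point
\[
\xi_j=z^jt+\sum_{z'\ne z}(z')^j\,t_{x_{z'}},
\]
whose coefficients have degree less than $b^2$ in $t$ and at most $b^4$ in $T$, and which satisfies
\begin{equation}\label{chain}
\partial_tG_j=\sum_{k<j}z^kG_{jk}\qquad(1\le j\le m).
\end{equation}
Substituting $t=t_{x_z}$ turns a line opening into a point opening at $x$. We call this \emph{evaluation at $x$}. All the conditions above are $\F$-linear.

The key fact is that sparse, nearly consistent weights on line openings cannot assign two different openings to the same root, except on little mass.

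\begin{lemma}\label{binding}
Fix a variable $i$. For each $(z,x_{-z})$, let $\mu_{z,x_{-z}}\ge0$ be a $K$-sparse function on line openings of $i$, and let $\mu_{z,x}$ be its image under evaluation at $x$. With $x,z,z'$ independent and uniform, put
\[
m_0=\E|\mu_{z,x}|_1,\qquad d_0=\E|\mu_{z,x}-\mu_{z',x}|_1 .
\]
There are maps $o_x$ from roots to point openings such that
\[
\E\,\mu_{z,x}\{G:G\ne o_x(\rt G)\}=O(d_0+\delta m_0),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
We first study differences of openings with equal roots. To an opening $\Delta$ with root zero, attach the list
\[
\Delta_m(\xi_m),\ \Delta_m'(\xi_m),\ \dots,\ \Delta_m^{(b-1)}(\xi_m),\ \Delta_{m-1}(\xi_{m-1}),\ \dots,\ \Delta_1^{(b-1)}(\xi_1),
\]
followed by all coefficients of the $\Delta_{jk}$ in a fixed order. The derivatives are in $y$. Since $b<P$, the list vanishes only if $\Delta=0$. The \emph{depth} of $\Delta\ne0$ is the position of its first nonzero entry.

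For a nonzero line opening with root zero, the entries have degree less than $2b^2$ in $t$. The elements $t_a$ are distinct. Hence, for all but at most $2b^2$ choices of $x_z$, evaluation at $x$ gives a nonzero opening of the same depth. Call such an evaluation \emph{regular}.

We claim that a nonzero point opening $\Delta$ at $x$ with root zero is a regular evaluation in fewer than $m$ directions. In such a direction $z$, all entries before the first nonzero entry of $\Delta$ vanish identically in $t$ on the line opening. There are three possibilities for that first nonzero entry.
\begin{itemize}
\item It is $\Delta_j(\xi_j)$. This cannot happen: for $j=m$ it is the root, and for $j<m$ it is, by \eqref{path}, a coefficient of $\Delta_{j+1}=0$.
\item It is $\Delta_j^{(\nu+1)}(\xi_j)$. Differentiate the preceding entry of the line opening in $t$, use \eqref{chain}, and evaluate at $x$. This gives
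\[
z^j\Delta_j^{(\nu+1)}(\xi_j)+\sum_{k<j}z^k\Delta_{jk}^{(\nu)}(\xi_j)=0 .
\]
\item It is a coefficient of some $\Delta_{jk}$. Then $\Delta_j$ vanishes on the line, and \eqref{chain} gives $\sum_{k<j}z^k\Delta_{jk}=0$ at $x$.
\end{itemize}
In the last two cases, $z$ is a root of a nonzero polynomial over an integral domain that depends only on $x$ and $\Delta$. It has degree at most $m$ and no constant term, so it has fewer than $m$ nonzero roots. This proves the claim.

We next pass to weights on pairs. For $\mu\ge0$ on line openings or on point openings, put
\[
\mu^{(2)}(G,G')=\frac{\mu(G)\mu(G')}{\mu\{G'':\rt G''=\rt G\}}\qquad\text{if }\rt G=\rt G',
\]
and zero otherwise, with $0/0=0$. The total mass of $\mu^{(2)}$ is $|\mu|_1$, and its off-diagonal mass is at least $\col(\mu,\rt)$. The map $\mu\mapsto\mu^{(2)}$ is $3$-Lipschitz in $\ell_1$, as one sees by differentiating $f\otimes f/|f|_1$ along a segment of nonnegative vectors.

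Let $\psi_{z,x}$ be the image of $\mu_{z,x_{-z}}^{(2)}$ under evaluation at $x$. If distinct roots in the support of $\mu_{z,x_{-z}}$ remain distinct at $x$, then $\psi_{z,x}=\mu_{z,x}^{(2)}$. We can enforce this by keeping only the heaviest root among those with a given evaluation. By Lemma \ref{hash}(ii) and \eqref{loss}, the mean mass removed is at most $\delta m_0$. Applying the Lipschitz bound twice,
\begin{equation}\label{pairs}
\E|\psi_{z,x}-\mu_{z,x}^{(2)}|_1\le6\delta m_0,
\qquad\text{and so}\qquad
\E|\psi_{z,x}-\psi_{z',x}|_1\le3d_0+12\delta m_0 .
\end{equation}

Let $\psi^*_{z,x}$ be the part of $\psi_{z,x}$ that comes from pairs of distinct line openings whose difference has a regular evaluation at $x$. Its mean distance from the off-diagonal part of $\psi_{z,x}$ is at most $2b^2m_0/|U|\le\delta m_0$. By the claim, for fixed $x$ each entry of $\psi^*_{z,x}$ is zero for at least half of the $2m$ directions. Thus \eqref{vanish} gives
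\[
\E|\psi^*_{z,x}|_1\le2(3d_0+14\delta m_0).
\]
With \eqref{pairs}, we obtain $\E\col(\mu_{z,x},\rt)=O(d_0+\delta m_0)$.

For each $x$, choose $z_0$ to minimize $\col(\mu_{z_0,x},\rt)+\E_z|\mu_{z,x}-\mu_{z_0,x}|_1$. Let $o_x(\rho)$ be a heaviest opening with root $\rho$ under $\mu_{z_0,x}$, or the zero opening if there is none. For this $x$, the mean mass to be bounded is at most that minimum. The minimum is at most the average over $z_0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{long}]
There is a table $(c,z,x_{-z})$ for each clause $c$, direction $z$ and partial seed $x_{-z}$. Its space consists of triples of line openings, one for each variable of $c$, that have a common root and whose values lie in $\F$. The map $\phi$ returns the three values, and $\mathcal A\subset\{0,1\}^3$ consists of the assignments satisfying $c$.

Choose $x,c,c',z,z'$ independently and uniformly, and make one of the following comparisons, each with probability $1/2$:
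\begin{enumerate}
\item compare the evaluations at $x$ of the whole triple in $(c,z,x_{-z})$ and $(c,z',x_{-z'})$;
\item compare the evaluations at $x$ of the root in $(c,z,x_{-z})$ and $(c',z',x_{-z'})$.
\end{enumerate}
There are $b^{24m}\le(Nb)^{24}$ seeds, which gives the bound on the size. A triple has at most $3b^3$ coefficients in $\F[T,t]$. This gives the bound on the length, and shows by Lemma \ref{hash}(ii) that evaluation has loss at most $\delta$.

Suppose $\chi$ is a satisfying assignment, extended by zero to unused indices. For variable $i$, define
\[
G_j=\sum_{l_1,\dots,l_j=0}^{b-1}\chi(l_1,\dots,l_j,i_{j+1},\dots,i_m)\,\xi_1^{l_1}\cdots\xi_{j-1}^{l_{j-1}}y^{l_j},\qquad
G_{jk}=\frac{\partial G_j}{\partial\xi_k},
\]
and substitute the appropriate $\xi$. The degree bounds and \eqref{path} hold, and \eqref{chain} is the chain rule. The value is $\chi(i)$, and the root does not depend on $i$. These labels satisfy the system.

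Now suppose the formula is far from satisfiable, and let $v$ be $K$-sparse. By \eqref{signs} and \eqref{loss}, the nonnegative family $|v|$ has small defect in comparison 1. For each variable $i$, project $|v_{c,z,x_{-z}}|$ to the opening of $i$, using zero if $i$ does not occur in $c$, and average over $c$. Apply Lemma \ref{binding} to the result. Summed over $i$, the quantities $m_0$ give $3\mass(v)$, and the quantities $d_0$ give a small total. We obtain maps $o_{i,x}$.

Call a label \emph{decoded at $x$} if its three openings evaluate to the corresponding $o_{i,x}(\rho)$, where $\rho$ is its root at $x$. The mean $|v|$-mass of labels that are not decoded is small. Let $f_{c,z,x}$ be the image of the decoded part of $v_{c,z,x_{-z}}$ under the map to its root at $x$. On decoded labels this root determines the evaluated triple. Hence, by \eqref{signs} and \eqref{loss}, $\mass(v)-\E|f_{c,z,x}|_1$ is small. By comparison 2, $\E|f_{c,z,x}-f_{c',z',x}|_1$ is also small.

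Fix $x$ and $\rho$. Assign variable $i$ the value $1$ if $o_{i,x}(\rho)$ has value $1$, and $0$ otherwise. If $f_{c,z,x}(\rho)\ne0$, this assignment satisfies $c$. So $f_{c,z,x}(\rho)=0$ with probability at least $\eta_0$ over $(c,z)$. By \eqref{vanish}, $\E|f_{c,z,x}|_1$ is small, and therefore so is $\mass(v)$.
\end{proof}

\subsubsection{Shortening the labels}

The tables of Lemma \ref{long} have too many labels to list in polynomial time. The next lemma reduces their length by a fixed power of $b$.

\begin{lemma}\label{short}
There is an absolute constant $c_1>0$ with the following property. From a system of size $s_1=N^{O(1)}$ and length at most $\ell\le b^{10}$, one can construct in polynomial time a system of size at most $s_1^2N^{o(1)}$ and length $O(\ell b^{-1/5}+\sqrt b)$. Satisfiability is preserved. If the old system is $\eta$-rigid for a fixed $\eta\in(0,1]$, the new one is $c_1\eta$-rigid.
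\end{lemma}

\begin{proof}
We use the short parameters. First regard the elements of each target space as polynomials of degree less than $\ell$, and compose both maps of each comparison with $h_a$, for a uniform $a\in\F$. Applying \eqref{signs} and \eqref{loss} to $\pi v_\tau-\pi'v_{\tau'}$ shows that $\eta$-rigidity becomes at worst $\eta/2$-rigidity. The size grows by a factor of at most $P$. From now on, the \emph{old system} is this one, and all its targets are $\F^r$.

\medskip\noindent\textbf{Construction.}
In this proof $m=\lceil b^{1/5}\rceil$. Directions are again $z\in\{1,\dots,2m\}$, and seeds are $x\in\F^{2m}$. For any $m$-tuple $g$ of vectors over $\F$, write
\[
g[z]=\sum_{j=1}^mz^jg_j .
\]
Any $m$ of the vectors $g[z]$ can be prescribed freely, and they determine $g$. In particular, at most one tuple agrees with given vectors in at least three quarters of the directions.

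Let $\ell'=\lceil\ell/m\rceil$, and let $V$ be the space of polynomials in $T$ of degree less than $\ell'$. Embed each $W_\tau$ in $V^m$. For $g\in V^m$ put
\[
\rho_x(g)=\sum_{z=1}^{2m}g[z]\,t_{x_z}.
\]
For each old view $\omega=(\tau,\pi)$, choose a linear map $\Theta_\omega:V^m\to\F^{r+3}\times\F^{m\ell'}$ such that
\[
\Theta_\omega g=(\kappa,0)\quad\Longleftrightarrow\quad g\in W_\tau\text{ and }\kappa=(\pi(g),\phi_\tau(g)).
\]
We identify vectors with polynomials through their coefficients, so that $(\kappa,0)$ and $\kappa$ are the same polynomial. Write $\Theta_\omega g=\sum_j\Theta_{\omega,j}g_j$. For $u\in\F$ and $f\in V$, define the linear sketch
\[
\sk_{\omega,u}(f)=\big(f(u),(\Theta_{\omega,1}f)(u),\dots,(\Theta_{\omega,m}f)(u)\big)\in\F^{m+1},
\]
with coordinates numbered $0,\dots,m$.

The new tables are indexed by $(\omega,u,z,x_{-z})$. The space of such a table consists of tuples $(f_0,f_1,\kappa,w)$, where $f_0\in\F[T]$ has degree less than $\ell'+r$, $f_1\in V$, $\kappa\in\F^{r+3}$ and $w\in(\F^{m+1})^m$, subject to
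\begin{equation}\label{checks}
\sk_{\omega,u}(f_1)=w[z],\qquad
\kappa(u)=\sum_{j=1}^m(w_j)_j,\qquad
f_0(u)=\sum_{z'\ne z}(w[z'])_0\,t_{x_{z'}}(u).
\end{equation}
Such a tuple is a label if the last three coordinates of $\kappa$ form an element of $\mathcal A_\tau$. Its \emph{root} at $x$ is $\rho=f_0+f_1t_{x_z}$. By \eqref{checks},
\begin{equation}\label{rootcheck}
\rho(u)=\sum_{z'=1}^{2m}(w[z'])_0\,t_{x_{z'}}(u).
\end{equation}

Choose an old comparison $(\omega,\omega')$, and independent uniform $u,z,x$. The first table is $(\omega,u,z,x_{-z})$. Keeping $x$ fixed, select the second table and the compared data in one of four ways, each with probability $1/4$:
\begin{enumerate}
\item resample $z$, and compare $(\rho,\kappa,w)$;
\item resample $u$ and $z$, and compare $(\rho,\kappa)$;
\item resample $u$, $z$, and the view $\omega$ conditionally on its table $\tau$, and compare $\rho$;
\item replace $\omega$ by $\omega'$, and compare the first $r$ coordinates of $\kappa$.
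\end{enumerate}
The four distributions are symmetric and have the same marginal on tables. Since $P^{2m}=N^{o(1)}$ and $m^2=O(\sqrt b)$, the size and length are as claimed.

If labels $g\in\Lambda_\tau$ satisfy the old system, take
\[
f_1=g[z],\qquad f_0=\sum_{z'\ne z}g[z']\,t_{x_{z'}},\qquad\kappa=(\pi(g),\phi_\tau(g)),\qquad w_j=\sk_{\omega,u}(g_j).
\]
These satisfy \eqref{checks} and all four comparisons.

\medskip\noindent\textbf{Rigidity.}
Let $v$ be $K$-sparse. For each full seed $x$ take a separate copy of $v_{\omega,u,z,x_{-z}}$. The mass and the four defects are the same averages over these copies. We delete entries from the copies in three steps. Each deletion increases each defect by at most twice the mean mass deleted.

\emph{Step 1: the root determines $f_1$.} Fix $(\tau,z,x_{-z})$. Project $|v|$ to the pair $(f_0,f_1)$, and average over $u$ and over $\omega$ given $\tau$. This gives a nonnegative $K$-sparse function on polynomials $f_0+f_1t$. For each $x$ and $\rho$, take its heaviest pair with root $\rho$ at $x$. Let $f^*_z=f^*_z(\tau,x,\rho)$ be the component $f_1$ of this pair, or zero if there is none.

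Delete the labels with $f_1\ne f_z^*$. By Lemma \ref{hash}(ii) and \eqref{loss}, their mean mass is at most $\delta\mass(v)$. Within a copy, a remaining label is determined by $(\rho,\kappa,w)$.

\emph{Step 2: the root determines $w$.} Given $(\omega,u,x,\rho)$, call $w$ \emph{plausible} if
\begin{equation}\label{plausible}
w[z]=\sk_{\omega,u}(f^*_z)
\end{equation}
for at least three quarters of the directions $z$. There is at most one plausible $w$. By \eqref{checks}, a remaining label in direction $z$ satisfies \eqref{plausible} for that $z$. An implausible triple $(\rho,\kappa,w)$ is therefore absent in at least a quarter of the directions.

By \eqref{vanish} and comparison 1, the mean mass of implausible labels is small. Delete them. Within a copy, a remaining label is now determined by $(\rho,\kappa)$.

\emph{Step 3: $\rho$ and $\kappa$ are correct.} Given $(\omega,x)$, call $(\rho,\kappa)$ \emph{true} if there is $g\in V^m$ such that $g[z]=f^*_z$ in at least three quarters of the directions, $\rho=\rho_x(g)$, and $\kappa=\Theta_\omega g$. We claim that $(\rho,\kappa)$ is true whenever it occurs in a remaining label for more than half of the values $u\in\F$.

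For each such $u$ there is a plausible $w^u$, and a set of directions on which it satisfies \eqref{plausible}. One set $\mathcal Z$, containing at least three quarters of the directions, occurs for at least $P/2^{2m+1}$ values of $u$. Choose $g\in V^m$ with $g[z]=f_z^*$ for $m$ of the directions in $\mathcal Z$. For each of these values of $u$, the tuples $w^u$ and $(\sk_{\omega,u}(g_j))_j$ agree in $m$ directions, and so are equal. Then \eqref{plausible}, \eqref{checks} and \eqref{rootcheck} give
\[
f_z^*(u)=g[z](u)\ \ (z\in\mathcal Z),\qquad\kappa(u)=(\Theta_\omega g)(u),\qquad\rho(u)=\rho_x(g)(u).
\]
All these polynomials have degree at most $b^{11}<P/2^{2m+1}$. The equalities are therefore identities, which proves the claim.

By \eqref{vanish} and comparison 2, the mean mass of labels whose pair $(\rho,\kappa)$ is not true is small. Delete them.

\emph{Conclusion.} Each remaining label now comes with a tuple $g$. It lies in $\Lambda_\tau$, because $\Theta_\omega g=(\kappa,0)$. For fixed $(\tau,x)$, the root $\rho$ determines $g$ through the $f_z^*$, and $g$ determines $\rho=\rho_x(g)$. Each copy thus becomes a function $\nu_{\omega,u,z,x}$ on $\Lambda_\tau$, with no cancellation and with the same $\ell_1$ norm.

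Let $\nu_{\tau,x}$ be the average of these functions over $u$, $z$, and $\omega$ given $\tau$, and let $\nu_x=(\nu_{\tau,x})_\tau$. By comparison 3 and the bijection between $\rho$ and $g$, the quantity $\E|\nu_{\omega,u,z,x}-\nu_{\tau,x}|_1$ is small. By comparison 4, the mean defect $\E_x\df(\nu_x)$ in the old system is then small.

For fixed $x$, each nonzero entry of $v$ contributes to at most one entry of $\nu_x$. So $\nu_x$ is $K$-sparse, and $\mass(\nu_x)\le2\df(\nu_x)/\eta$. Adding back the deleted mass gives
\[
\mass(v)\le\frac c\eta\big(\df(v)+\delta\mass(v)\big)
\]
for an absolute constant $c$. For large $N$, the new system is therefore $\eta/(2c)$-rigid.
\end{proof}

\subsubsection{From the system to a matrix}

\noindent\textbf{Proof of Theorem \ref{stable}.}
Apply Lemma \ref{long}, and then Lemma \ref{short} fifty times. The final length is $O(\sqrt b)$, so all labels and all elements of the targets can be listed in time $N^{O(1)}$. The exponent of this time depends on $C$. In contrast, the size is at most $N^{c_0}/2$ for an absolute integer $c_0$. When the formula is far from satisfiable, the rigidity constant $\eta\le1$ is also absolute.

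Index the columns of $A$ by pairs $(\tau,g)$ with $g\in\Lambda_\tau$. Index its rows by a comparison and an element of its target. Let $p_\tau$ be the probability that $\tau$ is the first table of a random comparison. Every vector can be written as $\hat v(\tau,g)=p_\tau v_\tau(g)$. Define the block of $A\hat v$ belonging to a comparison to be its probability times $\pi v_\tau-\pi'v_{\tau'}$. Then
\[
|\hat v|_1=\mass(v),\qquad|A\hat v|_1=\df(v).
\]
Each column has $\ell_1$ norm at most $2$, and at most two nonzero entries per comparison.

Satisfying labels give a kernel vector with one nonzero entry per table, and there are at most $N^{c_0}$ tables. Rigidity is exactly the third statement of the theorem. Finally, take the direct sum of $A$ with a $K\times K$ identity matrix. This preserves all these properties and ensures that there are at least $K$ columns. \qed

\subsection{Proof of Proposition \ref{positive}}

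We use Banaszczyk's theorem \cite{Ban}. Given vectors in $\mathbb R^n$ of Euclidean norm at most one, and a closed convex set $\mathcal K$ of standard Gaussian measure greater than $1/2$, some signed sum of the vectors lies in $5\mathcal K$.

Fix any set $S$ of $k$ columns. Apply the theorem to these columns of $X/\sqrt n$, with
\[
\mathcal K=\big\{y:|Z^Ty|_\infty\le\sqrt{2n\log(4L)}\big\}.
\]
This set has Gaussian measure greater than $1/2$ by a union bound. We obtain a vector $e$, equal to $\pm1$ on $S$ and zero elsewhere, with $|Z^TXe/n|_\infty\le5\sqrt{2\log(4L)}$.

Let $Xv=0$ and $|v|_1\le1$. Both vectors $v\pm e/k$ lie in $C(k,1)\subset C(k,\alpha)$, because
\[
|(v\pm e/k)_S|_1\ge1-|v_S|_1\ge|v_{S^c}|_1 .
\]
The sensitivity property gives $\gamma|v\pm e/k|_q\le5k^{1/q-1}\sqrt{2\log(4L)}$. Since $v$ is the average of these two vectors and $|v|_\infty\le|v|_q$, the result follows. \qed

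\end{document}
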